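# Loss Bounds for Online Multitask Learning by Completing One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel, Long, and Singer (2007) prove relative loss bounds for three online algorithms that learn several tasks under a shared loss: two multitask Perceptrons and an implicit update. We give one short proof of all these bounds, for every absolute norm and with the original constants. Completing a square shows that the objective of the implicit update lies above a paraboloid centered at the Perceptron update. Evaluated at the competitor, this inequality gives the Perceptron bounds. Evaluated at the minimizer of the objective, it passes them on to the implicit update. The proof needs no dual optimization problem, subgradient calculus, or case analysis.

**Keywords:** online learning, multitask learning, perceptron, implicit update, relative loss bounds

## 1. Introduction

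In online multitask learning with a shared loss, a learner answers $k$ binary classification questions on each round, using one linear classifier per task. Each answer incurs a hinge loss, and the learner is charged a norm of the resulting vector of $k$ losses. The norm is assumed to be *absolute*, meaning that it is unaffected by sign changes of the coordinates. The $L_\infty$ norm, for instance, charges only for the worst answer of the round.

The main result of Dekel et al. (2007) is that, under any absolute norm, their multitask Perceptron and their implicit update do almost as well as the best fixed classifiers. This is their Theorem 4 together with their Theorem 9, and their Theorem 6 is a companion bound for an infinite-horizon Perceptron. We prove all three statements.

The longest part of the original proof concerns the implicit update, which is defined by a minimization problem. Strong duality is used there to show that the minimizer is an additive update with bounded, non-negative, conservative weights. Our starting point is that the loss bound needs only a lower bound on the *minimum value*, and that the analysis of the Perceptron already contains one. The one-round Perceptron inequality holds against every competitor, so we may take the output of the implicit update as the competitor.

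The ingredients have a long history. Tracking the squared distance to the competitor is the classical analysis of additive updates (see Zinkevich, 2003; Crammer et al., 2006). The idea of comparing an aggressive update with a simpler one appears, in dual form, in Dekel et al. (2007), Shalev-Shwartz and Singer (2007), and Chen and Orabona (2023). Describing a quadratic lower bound by its center and height is a standard device in optimization (see Drusvyatskiy et al., 2018). Primal analyses of implicit updates were given by Kulis and Bartlett (2010), Davis and Drusvyatskiy (2019), Asi and Duchi (2019), and Campolongo and Orabona (2020). The shortest earlier route we know that covers both the Perceptron and the implicit update is to specialize Lemmas 3.3 and 3.4 of Asi and Duchi (2019).

Section 2 fixes the setting and proves our only lemma. Section 3 applies it to the two Perceptrons, and Section 4 applies it to the implicit update. Section 5 compares the proof with the earlier ones.

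## 2. Additive Updates and a Quadratic Lower Bound

Fix an absolute norm $\|\cdot\|$ on $\mathbb R^k$ and constants $C,R>0$. The dual norm and its *remoteness* are

$$\|\tau\|^*=\max_{\|\mathbf v\|\le 1}\tau\cdot\mathbf v \qquad\text{and}\qquad \rho=\max_{\|\tau\|^*\le 1}\|\tau\|_2 .$$

By definition, $\tau\cdot\mathbf v\le\|\tau\|^*\|\mathbf v\|$. The only result we quote is that a norm is the dual of its dual (Horn and Johnson, 1985, Theorem 5.5.14). That is, for every $\mathbf v\in\mathbb R^k$ and $c\ge0$,

$$\max_{\|\tau\|^*\le c}\tau\cdot\mathbf v=c\|\mathbf v\| . \tag{1}$$

On round $t$, task $j$ presents an instance $\mathbf x_{t,j}\in\mathbb R^{n_j}$ with $\|\mathbf x_{t,j}\|_2\le R$ and a label $y_{t,j}\in\{-1,+1\}$. We concatenate $k$ classifiers into one vector $\mathbf u=(\mathbf u_1,\dots,\mathbf u_k)$, so that $\|\mathbf u\|_2^2=\sum_j\|\mathbf u_j\|_2^2$. Let $A_t$ be the matrix that computes their margins, $(A_t\mathbf u)_j=y_{t,j}\,\mathbf u_j\cdot\mathbf x_{t,j}$. Block $j$ of $A_t^\top\tau$ is $\tau_jy_{t,j}\mathbf x_{t,j}$, and therefore

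$$\|A_t^\top\tau\|_2\le R\|\tau\|_2\le R\rho\,\|\tau\|^* . \tag{2}$$

The learner starts from $\mathbf w_1=0$ and uses $\mathbf w_t$ on round $t$. Its loss vector and that of a fixed competitor $\mathbf w^\star$ are

$$\ell_t=[\mathbf 1-A_t\mathbf w_t]_+ \qquad\text{and}\qquad \ell_t^\star=[\mathbf 1-A_t\mathbf w^\star]_+ .$$

Here $\mathbf 1$ is the all-ones vector, and positive parts and vector inequalities are taken coordinatewise.

A *Perceptron step of size $c$* leads from $\mathbf w_t$ to $\mathbf w_t+A_t^\top\tau$, where $\tau$ is any maximizer of $\tau\cdot\ell_t$ over the ball $\|\tau\|^*\le c$ that vanishes wherever $\ell_t$ does. This ball is convex and invariant under sign changes. Hence such a maximizer exists, since a coordinate can be zeroed by averaging over its two signs. It is also non-negative, since flipping a negative coordinate would increase $\tau\cdot\ell_t$. Together with Equation (1), this gives

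$$\tau\ge0,\qquad \|\tau\|^*\le c,\qquad \tau\cdot(\mathbf 1-A_t\mathbf w_t)=\tau\cdot\ell_t=c\|\ell_t\| . \tag{3}$$

Call a pair $(\mathbf u,\xi)$ *feasible* on round $t$ if $\xi\ge0$ and $\xi\ge\mathbf 1-A_t\mathbf u$. Define

$$F_t(\mathbf u,\xi)=\|\mathbf u-\mathbf w_t\|_2^2+2C\|\xi\| \qquad\text{and}\qquad h_t(c)=2c\|\ell_t\|-c^2R^2\rho^2 .$$

**Lemma 1** *Let $0\le c\le C$, and let $\mathbf p$ be the result of a Perceptron step of size $c$ from $\mathbf w_t$. Then every feasible pair satisfies*

$$F_t(\mathbf u,\xi)\ \ge\ h_t(c)+\|\mathbf u-\mathbf p\|_2^2 .$$

In words, $F_t$ lies above a paraboloid with center $\mathbf p$ and lowest value $h_t(c)$. The lemma makes no assumption on how $\mathbf w_t$ was obtained, or on whether the learner actually moves to $\mathbf p$.

**Proof** Let $\mathbf d=\mathbf p-\mathbf w_t=A_t^\top\tau$. By Equation (3) and feasibility,

$$C\|\xi\|\ \ge\ \tau\cdot\xi\ \ge\ \tau\cdot(\mathbf 1-A_t\mathbf u)\ =\ c\|\ell_t\|-\mathbf d\cdot(\mathbf u-\mathbf w_t).$$

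Substituting this into $F_t$ and completing the square gives

$$F_t(\mathbf u,\xi)\ \ge\ 2c\|\ell_t\|-\|\mathbf d\|_2^2+\|\mathbf u-\mathbf w_t-\mathbf d\|_2^2 ,$$

and $\|\mathbf d\|_2\le cR\rho$ by Equation (2). ■

## 3. The Finite-Horizon and Infinite-Horizon Perceptrons

Both Perceptrons of Dekel et al. (2007) obtain $\mathbf w_{t+1}$ by a Perceptron step of some size $c_t$. The *finite-horizon* Perceptron uses $c_t=C$. The *infinite-horizon* Perceptron uses $c_t=\hat c_t$, where

$$\hat c_t=\min\left\{C,\ \frac{\|\ell_t\|}{R^2\rho^2}\right\}$$

is the maximizer of the concave quadratic $h_t$ on $[0,C]$. To analyze them, we evaluate Lemma 1 at the competitor.

**Theorem 2** *In the setting of Section 2, for every sequence of examples, every $T$, and every $\mathbf w^\star$, both Perceptrons satisfy*

$$\sum_{t=1}^T\|\ell_t\|\ \le\ \frac{\|\mathbf w^\star\|_2^2}{2C}+\sum_{t=1}^T\|\ell^\star_t\|+\frac{TCR^2\rho^2}{2} . \tag{4}$$

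*The infinite-horizon Perceptron also satisfies*

$$\sum_{t=1}^T\min\left\{C\|\ell_t\|,\ \frac{\|\ell_t\|^2}{R^2\rho^2}\right\}\ \le\ \|\mathbf w^\star\|_2^2+2C\sum_{t=1}^T\|\ell_t^\star\| . \tag{5}$$

**Proof** The pair $(\mathbf w^\star,\ell_t^\star)$ is feasible, so Lemma 1 gives

$$\|\mathbf w^\star-\mathbf w_t\|_2^2+2C\|\ell_t^\star\|\ \ge\ h_t(c_t)+\|\mathbf w^\star-\mathbf w_{t+1}\|_2^2 . \tag{6}$$

Summing over $t$ and using $\mathbf w_1=0$, we get

$$\sum_{t=1}^T h_t(c_t)\ \le\ \|\mathbf w^\star\|_2^2+2C\sum_{t=1}^T\|\ell_t^\star\| .$$

For either choice of $c_t$ we have $h_t(c_t)\ge h_t(C)=2C\|\ell_t\|-C^2R^2\rho^2$, and dividing by $2C$ yields Equation (4). Since $\hat c_tR^2\rho^2\le\|\ell_t\|$, we also have $h_t(\hat c_t)\ge\hat c_t\|\ell_t\|$, which yields Equation (5). ■

Equation (4) is the bound of Theorem 4 in Dekel et al. (2007). Equation (5) is the bound of their Theorem 6, with its two sums written as one sum of minima. Their paper does not state Equation (4) for the infinite-horizon Perceptron.

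## 4. The Implicit Update

The *implicit update* chooses a feasible pair $(\mathbf w_{t+1},\xi_t)$ that minimizes $F_t$. A minimizer exists because $F_t$ is continuous with bounded sublevel sets, and the feasible set is closed and non-empty. This is Equation (23) of Dekel et al. (2007), with the objective doubled and with the labels included in the constraints, as in the proof of their Lemma 8. To analyze it, we evaluate Lemma 1 at the minimizer.

**Theorem 3** *Under the assumptions of Theorem 2, the implicit update satisfies both Equation (4) and Equation (5).*

**Proof** Let $m=F_t(\mathbf w_{t+1},\xi_t)$. Lemma 1, applied to this pair with $c=\hat c_t$, gives $m\ge h_t(\hat c_t)$.

For $0<\lambda<1$, the pair $(1-\lambda)(\mathbf w_{t+1},\xi_t)+\lambda(\mathbf w^\star,\ell_t^\star)$ is feasible, so the value of $F_t$ there is at least $m$. Expanding the squared distance and applying the triangle inequality to the norm, we get

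$$m\ \le\ (1-\lambda)\,m+\lambda F_t(\mathbf w^\star,\ell_t^\star)-\lambda(1-\lambda)\|\mathbf w^\star-\mathbf w_{t+1}\|_2^2 .$$

Subtract $(1-\lambda)m$, divide by $\lambda$, and let $\lambda\to0$ to obtain

$$F_t(\mathbf w^\star,\ell_t^\star)\ \ge\ m+\|\mathbf w^\star-\mathbf w_{t+1}\|_2^2 . \tag{7}$$

Since $m\ge h_t(\hat c_t)$, Equation (6) holds with $c_t=\hat c_t$. The proof of Theorem 2 derived both bounds from that inequality alone. ■

Equation (7) is the standard three-point property of a proximal step (see Chen and Teboulle, 1993), and we included its usual proof for completeness. Substituting particular values of $C$ now recovers Corollaries 5 and 7 of Dekel et al. (2007).

**Corollary 4** *If $C=1/(\sqrt T R^2)$, then all three algorithms satisfy*

$$\sum_{t=1}^T\|\ell_t\|\ \le\ \sum_{t=1}^T\|\ell_t^\star\|+\frac{\sqrt T}{2}\left(R^2\|\mathbf w^\star\|_2^2+\rho^2\right).$$

*If $C=1/(R^2\rho^2)$, then the infinite-horizon Perceptron and the implicit update satisfy, for every $T$,*

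$$\sum_{t=1}^T\min\left\{\|\ell_t\|,\|\ell_t\|^2\right\}\ \le\ 2\sum_{t=1}^T\|\ell_t^\star\|+R^2\rho^2\|\mathbf w^\star\|_2^2 .$$

## 5. Discussion

The original proof, the specialization of Asi and Duchi (2019), and our proof all use the facts in Equations (1)–(3) and end with a telescoping sum. The table lists the work each does in between.

| | Dekel et al. (2007) | Asi and Duchi (2019), specialized | This paper |
|---|---|---|---|
| Preparing the implicit problem | Strong duality, two partial minimizations of the Lagrangian, and a barrier argument | Eliminate $\xi$ and show that $\Vert[\mathbf 1-A_t\mathbf u]_+\Vert$ is convex, using monotonicity of absolute norms | None |
| Fact needed about the minimizer | It is additive, with bounded, non-negative, conservative weights | Three-point property | Three-point property |
| Progress of the implicit step | Compare dual objective values | Subgradient inequality at $\mathbf w_t$, then Young's inequality | Substitute into Lemma 1 |
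| Progress of a Perceptron step | Expand a square for each task, with two cases for Equation (5) | Identify it as a subgradient step, and so as the minimizer of a regularized linear model | Complete one square (Lemma 1) |
| Equation (5) for the implicit update | Stated, with the proof written out only for Equation (4) | Needs a further argument, as their lemma gives only $h_t(C)$ | Included |

Strong duality can be dropped because we never need a multiplier that describes the minimizer. We need only one that bounds the minimum from below, and the Perceptron weights serve this purpose. Indeed, Lemma 1 is the weak duality calculation with its final square kept. Keeping that square lets the same calculation analyze the Perceptrons.

The simplification concerns the result as a whole, and it is much larger relative to the original proof than to the later primal ones. For the finite-horizon Perceptron taken alone, our argument is the classical gradient descent calculation in compact form, and we do not claim to improve on that calculation. Our contribution is to arrange it so that, with only the three-point property added, it proves both bounds for the implicit update as well.
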